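# Sharp asymptotic sample size of the sequential $k$-sample problem based on generalized maximum mean discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to test the equality of $k$ distributions when the statistician chooses which population to sample next. The alternative is that a weighted generalized maximum mean discrepancy, built on a bounded kernel, is at least a given $\varepsilon$. Let $H$ be the Shannon entropy of the weights, truncated at scale $\varepsilon^2$. For fixed error probabilities $\alpha,\beta$ with $\alpha+\beta<1$, and as $H\to\infty$, the smallest expected sample size under a common distribution $\mathbb P$ is
$$\Big[(1-\alpha)\log\frac{1-\alpha}{\beta}\;\kappa(\mathbb P)+o(1)\Big]\frac{H}{\varepsilon^2}.$$
Here $\kappa(\mathbb P)$ is the mean positive part of the null limit of the unbiased kernel statistic. One test, which needs neither resampling nor eigenvalues, attains this value for every $\mathbb P$ and is also asymptotically minimax.

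## 1 Introduction

Classical tests for the equality of $k$ distributions include those of Kiefer (1959), Scholz and Stephens (1987) and Zhang and Wu (2007). On general sample spaces, two distributions can be compared through the maximum mean discrepancy (MMD) of Gretton et al (2012). Balogoun, Nkiet and Ogouyandjou (2018) combined the pairwise squared MMDs into a weighted sum, the generalized maximum mean discrepancy (GMMD). They found the null limit of its estimator for fixed $k$ and proportional sample sizes. Rizzo and Székely (2010) used a similar sum of energy distances. Kim (2021) allowed $k$ to grow and obtained the minimax rate for the largest pairwise MMD. These works take the sample sizes as given, so they do not tell how many observations the problem itself requires.

The sequential choice of experiments goes back to Chernoff (1959). It has been used with kernels for testing over several data sources (Hsu and Shekhar, 2025) and for clustering (Thuot et al, 2026). For finite alphabets and average total variation, the complexity of the $k$-sample problem with chosen populations is known up to constants (Levi et al, 2013; Diakonikolas and Kane, 2016). An average of *squared* discrepancies is a critical case. A few large deviations and many small ones are then about equally costly to find, so every scale matters. The closest results concern adaptive sensing and searches among coins (Malloy et al, 2013; Castro, 2014; Jamieson et al, 2016). Their lower bounds for adaptive procedures correspond to the order $\varepsilon^{-2}$ in our notation. When the size and frequency of the deviations are unknown, the available procedures exceed this order by logarithmic factors. So does Levin's multiscale allocation (see Goldreich, 2014).

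Here we determine the missing factor and the constant in front of it. Fix a bounded kernel and error probabilities with $\alpha+\beta<1$. As the truncated entropy $H$ of the weights tends to infinity, the optimal expected sample size under a common distribution $\mathbb P$ is
$$\big[J(\alpha,\beta)\,\kappa(\mathbb P)+o(1)\big]\frac{H}{\varepsilon^2},\qquad J(\alpha,\beta)=(1-\alpha)\log\frac{1-\alpha}{\beta}.$$
The minimax expected sample size obeys the same formula with $\sup_{\mathbb P}\kappa(\mathbb P)$. No other relation between $k$, $\varepsilon$ and the weights is required. For equal weights, $H=\log\min(k,\varepsilon^{-2})$. Apart from some randomization, the optimal test samples each population until its unbiased squared MMD from a pooled reference becomes negative.

Section 2 fixes the notation, and Section 3 defines the discrepancy and the entropy. In Section 4 we construct the test and prove finite-sample bounds for it. Section 5 contains the matching lower bound and the main result, Theorem 3. Section 6 compares it with designs whose sample sizes do not depend on the data.

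## 2 Notation and preliminaries

Let $(\mathcal X,\mathcal B)$ be a measurable space and $\mathcal H$ a reproducing kernel Hilbert space on $\mathcal X$, with kernel $K$ and feature map $\Phi(x)=K(x,\cdot)$. We assume:

$(\mathscr A_1)$: $K$ is measurable, $\mathcal H$ is separable, and $K(x,x)\le1$ for all $x$.

The value $1$ is only a normalization. A distribution $\mathbb P$ has mean element $m=\mathbb E\,\Phi(X)$, where $X\sim\mathbb P$. The MMD of two distributions is the distance in $\mathcal H$ between their mean elements.

Let $(\lambda_i)$ be the eigenvalues of the covariance operator of $\Phi(X)$, so that $\sum_i\lambda_i\le1$. With independent $\mathcal N(0,1)$ variables $Y_i$ and $x^+=\max(x,0)$, put
$$\kappa(\mathbb P)=\mathbb E\Big(\sum_i\lambda_i(Y_i^2-1)\Big)^+,\qquad \bar\kappa=\sup_{\mathbb P}\kappa(\mathbb P)\le1 .$$
Up to a scale factor, the series is the null limit of the unbiased two-sample statistic (Gretton et al, 2012, Theorem 12). We have $\kappa(\mathbb P)>0$ unless $\Phi(X)$ is almost surely constant.

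We consider $k$ populations with distributions $\mathbb P_1,\dots,\mathbb P_k$ and mean elements $m_1,\dots,m_k$, and the hypothesis
$$\mathscr H_0:\ \mathbb P_1=\dots=\mathbb P_k .$$
At each step, a *sequential test* either chooses a population and draws a new independent observation from it, or stops and accepts or rejects $\mathscr H_0$. Its choices may depend on past observations and on independent randomization. The total number $N$ of observations must be almost surely finite for every $(\mathbb P_1,\dots,\mathbb P_k)$. We write $\mathbb E_{\mathbb P}$ for expectation when all populations have distribution $\mathbb P$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 The discrepancy and the entropy of its weights

Let $w$ and $\rho$ be probability vectors of length $k$ with positive entries.

**Definition 1.** The discrepancy $\Delta\ge0$ is given by
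$$\Delta^2=\sum_{j=1}^kw_j\|m_j-\bar m\|^2,\qquad \bar m=\sum_{\ell=1}^k\rho_\ell m_\ell .$$

This covers the usual sums of pairwise MMDs, because
$$\sum_\ell\rho_\ell\|m_j-m_\ell\|^2=\|m_j-\bar m\|^2+\sum_\ell\rho_\ell\|m_\ell-\bar m\|^2 .$$
For $w=\rho$ we get $\Delta^2=\sum_{j<\ell}\rho_j\rho_\ell\|m_j-m_\ell\|^2$. For $w_j=(\rho_j+1/k)/2$ we get
$$2k\,\Delta^2=\sum_j\sum_{\ell\ne j}\rho_\ell\|m_j-m_\ell\|^2,$$
which is the squared GMMD of Balogoun et al (2018). For a characteristic kernel, $\Delta=0$ is equivalent to $\mathscr H_0$, but we do not need this property.

**Definition 2.** Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $0<\varepsilon\le1$. The class $\mathscr T$ consists of the sequential tests that reject with probability at most $\alpha$ whenever $\mathscr H_0$ holds, and accept with probability at most $\beta$ whenever $\Delta\ge\varepsilon$.

For $c\ge1$, define the truncated entropy
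$$H_c=\sum_{j=1}^kw_j\log\min(1/w_j,\,c),\qquad\text{and put } H=H_{1/\varepsilon^2}.$$
The quantity $H$ differs from the Shannon entropy of $w$ by at most $k\varepsilon^2$. Limits in Section 5 are taken under the following condition.

$(\mathscr A_2)$: $K$, $\alpha$ and $\beta$ are fixed, and $(k,w,\rho,\varepsilon)$ runs through a sequence along which $H\to\infty$.

This forces $k\to\infty$ and $\varepsilon\to0$, at arbitrary relative speeds.

## 4 Sequential test and its sample size

### 4.1 The test

The test has two parameters, $c\ge1$ and $A\ge3$. Put
$$T=\lceil Ac\rceil,\qquad c_j=cw_j,\qquad t_j=\max(3,\lceil Ac_j\rceil)\le T .$$
First draw $T$ reference observations, each from a population selected at random according to $\rho$. Let $\widehat m$ be the average of their feature vectors. Then
$$\mathbb E\|\widehat m-\bar m\|^2\le1/T. \tag{1}$$
For new observations $X_1^{(j)},X_2^{(j)},\dots$ from population $j$, set $y_i=\Phi(X_i^{(j)})-\widehat m$ and
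$$U_{j,t}=\frac1{t(t-1)}\sum_{1\le i\ne l\le t}\langle y_i,y_l\rangle .$$
Given $\widehat m$, this is an unbiased estimator of $\|m_j-\widehat m\|^2$. Moreover $\|y_i\|\le2$, so $U_{j,t}\le4$. Let $U_{j,t}^{(-i)}$ be the same statistic with the $i$th observation deleted. The average of these $t$ values is $U_{j,t}$.

Each population is treated separately, with independent randomization.

1. With probability $\min(1,4c_j)$, draw $t_j$ observations from population $j$. Otherwise discard the population without sampling it.
2. If it was sampled, retain it at stage $t_j$ with probability $\tanh(c_jU_{j,t_j}^+)/\min(1,4c_j)$.
3. If it was retained at stage $t-1<T$, draw one more observation and retain it at stage $t$ with probability
$$\frac{U_{j,t}^+}{t^{-1}\sum_{i=1}^t\big(U_{j,t}^{(-i)}\big)^+}\qquad(0/0=0). \tag{2}$$

A population that is not retained is never sampled again. **The test rejects $\mathscr H_0$ if and only if some population is retained at stage $T$.**

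The ratio (2) is at most $1$ by Jensen's inequality. It equals $1$ when all the deleted statistics are positive, and $0$ when $U_{j,t}\le0$. The rule exploits the fact that a $U$-statistic is a reverse martingale. Łatuszyński et al (2011) use reverse martingales in a related way to simulate events of unknown probability.

### 4.2 Level, power and sample size

For the analysis, imagine that $T$ observations have been generated for every population, although the test reads only some of them.

**Lemma 1.** *Assume $(\mathscr A_1)$. With $\gamma=(1-C/A)^+$, for all distributions and all $t_j\le t\le T$,*
$$\gamma\,\mathbb E\big[\tanh(c_jU_{j,t}^+)\mid\widehat m\big]\le\Pr(j\text{ is retained at stage }t\mid\widehat m)\le c_j\,\mathbb E\big[U_{j,t}^+\mid\widehat m\big].$$

*Proof.* Fix $\widehat m$. Let $h_t(y_1,\dots,y_t)$ be the probability of being retained at stage $t$ given the observations, averaged over their $t!$ orderings. By exchangeability, the probability in the lemma is the expectation of $h_t$. Write $u=U_{j,t}$ and $u_i=U_{j,t}^{(-i)}$. We have $h_{t_j}=\tanh(c_jU_{j,t_j}^+)$. Since (2) is symmetric in the observations,
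$$h_t=u^+\,\frac{\sum_ih_{t-1}\big((y_l)_{l\ne i}\big)}{\sum_iu_i^+}\qquad(t>t_j). \tag{3}$$
Induction gives $h_t\le c_jU_{j,t}^+$, which is the upper bound.

For the lower bound we prove $h_t\ge\gamma_t\tanh(c_ju^+)$, where $\gamma_t=\prod_{s=t_j+1}^t(1-Cc_j/s^2)^+$. This suffices because $\gamma_t\ge1-Cc_j/t_j\ge1-C/A$. In the induction step we may suppose $u>0$.

Put $b_i=(t-1)^{-1}\sum_{l\ne i}\langle y_i,y_l\rangle$ and $\bar y=t^{-1}\sum_i y_i$. The average of the $b_i$ is $u$, and
$$u_i-u=\frac{2(u-b_i)}{t-2},\qquad |b_i|\le\frac{2t\|\bar y\|+4}{t-1},\qquad\|\bar y\|^2\le u+\frac4t .$$
Hence $R=\max_i|u_i-u|$ satisfies
$$R^2\le C(u+1/t)/t^2. \tag{4}$$
Let $q_i=u_i^+/\sum_lu_l^+$. Then
$$\sum_iq_iu_i^2\le u^2+4R^2. \tag{5}$$
Indeed, if $u\ge R$, all the $u_i$ are nonnegative and the left side is at most $(u^3+3uR^2+R^3)/u$. If $u<R$, it is at most $(u+R)^2$.

The function
$$f(x)=\frac{\tanh\sqrt x}{\sqrt x}=\sum_{n\ge1}\frac2{x+(n-1/2)^2\pi^2}$$
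is convex and decreasing on $[0,\infty)$. The series also shows that $f(x+x')\ge f(x)\big(1-x'/(x+2)\big)^+$ for $x,x'\ge0$. From (3), the induction hypothesis, Jensen's inequality and (5),
$$h_t\ge\gamma_{t-1}c_ju\sum_iq_if(c_j^2u_i^2)\ge\gamma_{t-1}\tanh(c_ju)\Big(1-\frac{4c_j^2R^2}{2+c_j^2u^2}\Big)^+ .$$
By (4) and $c_j\le t$, the last fraction is at most $Cc_j/t^2$. $\square$

**Theorem 1.** *Assume $(\mathscr A_1)$. For all $k$, $w$, $\rho$, $c\ge1$ and $A\ge3$, the test has the following properties.*

*(i) Under $\mathscr H_0$, it rejects with probability at most $3/A$.*

*(ii) For all $\mathbb P_1,\dots,\mathbb P_k$, it accepts with probability at most $\exp(-c\Delta^2)+C/\sqrt A$.*

*(iii) For every $\mathbb P$,*
$$\mathbb E_{\mathbb P}N\le c\big(\kappa(\mathbb P)H_c+CA\big),\qquad\mathbb E_{\mathbb P}\big(N-c\kappa(\mathbb P)H_c\big)^+\le CAc\sqrt{1+H_c}.$$

*Proof.* Put $\delta_j=m_j-\widehat m$ and $z_i=\Phi(X_i^{(j)})-m_j$. Then
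$$U_{j,t}=\|\delta_j\|^2+2\langle\delta_j,\bar z_t\rangle+U^0_t, \tag{6}$$
where $\bar z_t$ and $U_t^0$ are the mean and the $U$-statistic of $z_1,\dots,z_t$. Given $\widehat m$, the last two terms are centered and uncorrelated. Their variances are at most $4\|\delta_j\|^2/t$ and $2/(t(t-1))$.

(i) Under $\mathscr H_0$, all the $\delta_j$ equal $\delta=\bar m-\widehat m$. The mean positive part of a centered variable is at most half its standard deviation. Therefore
$$\mathbb E[U_{j,t}^+\mid\widehat m]\le\|\delta\|^2+\|\delta\|/\sqrt t+\mathbb E(U_t^0)^+,\qquad\mathbb E(U_t^0)^+\le1/t. \tag{7}$$
By Lemma 1 and (1), the probability of rejection is at most $\sum_j3c_j/T\le3/A$.

(ii) Let $\varphi(x)=1-\gamma+\gamma e^{-x}$. For $x,x'\ge0$, we have $1-\gamma\tanh x\le\varphi(x)$ and
$$\varphi(x+x')-\varphi(x)\varphi(x')=\gamma(1-\gamma)(1-e^{-x})(1-e^{-x'})\ge0 .$$
Put $Z=\sum_jc_jU_{j,T}$. The populations are independent given $\widehat m$, so Lemma 1 yields
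$$\Pr(\text{accept})\le\mathbb E\prod_j\varphi(c_jU_{j,T}^+)\le\mathbb E\,\varphi(Z^+)\le C/A+\mathbb E\,e^{-Z^+}.$$
By (6), the conditional mean of $Z$ is $\xi=\sum_jc_j\|\delta_j\|^2$, and its conditional variance is at most $4\xi/A+3/A^2$. Convexity of $e^{-x}$ on $[0,\xi]$ gives $e^{-Z^+}\le e^{-\xi}+2|Z-\xi|/(1+\xi)$. Hence
$$\mathbb E\,e^{-Z^+}\le\mathbb E\,e^{-\xi}+C/\sqrt A.$$
Finally, $|\sqrt\xi-\sqrt c\,\Delta|\le\sqrt c\,\|\widehat m-\bar m\|$, and $x\mapsto e^{-x^2}$ is $1$-Lipschitz. By (1), $\mathbb E\,e^{-\xi}\le e^{-c\Delta^2}+1/\sqrt A$.

(iii) We first sharpen the second bound in (7) to
$$\mathbb E(U_t^0)^+\le\kappa(\mathbb P)/t+Ct^{-7/6}. \tag{8}$$
Let $\sigma^2=\mathbb E\|z_1\|^2$. In the identity
$$(t-1)U_t^0=\|\sqrt t\,\bar z_t\|^2-t^{-1}\sum_i\|z_i\|^2,$$
the last average is within $C/\sqrt t$ of $\sigma^2$ in $L^1$. For $0<b\le1$, choose a smooth function $\chi$ within $b$ of $(\,\cdot-\sigma^2)^+$, with $|\chi^{(i)}|\le Cb^{1-i}$ for $i=1,2,3$. The third derivative of $x\mapsto\chi(\|x\|^2)$ has norm at most $Cb^{-2}(1+\|x\|^3)$.

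Following Lindeberg, replace the $z_i$ one at a time by independent centered Gaussian vectors with the same covariance. In each Taylor expansion, the terms of order at most two have equal expectations, and the remainders are at most $Cb^{-2}t^{-3/2}$ in mean. The final Gaussian vector has squared norm distributed as $\sum_i\lambda_iY_i^2$. Thus
$$\mathbb E\big(\|\sqrt t\,\bar z_t\|^2-\sigma^2\big)^+\le\kappa(\mathbb P)+2b+Cb^{-2}t^{-1/2},$$
and $b=t^{-1/6}$ gives (8).

Now write $N=T+\sum_jn_j$, where $n_j\le T$ counts the observations from population $j$ in steps 1–3. By Lemma 1,
$$\mathbb E[n_j\mid\widehat m]\le t_j\min(1,4c_j)+c_j\sum_{t=t_j}^{T-1}\mathbb E[U_{j,t}^+\mid\widehat m].$$
The first term is at most $(12+A)c_j$. Also,
$$\sum_{t=t_j}^{T-1}\frac1t\le\log\frac{2T}{t_j}\le\log\min(1/w_j,c)+\log(4A).$$
Using (7) and (8) and summing over $j$, we obtain
$$\mathbb E[N\mid\widehat m]\le c\kappa(\mathbb P)H_c+Cc\big(A+T\|\delta\|^2\big). \tag{9}$$
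With (1), this proves the first bound. Conditional independence gives $\operatorname{Var}(N\mid\widehat m)\le T\,\mathbb E[N\mid\widehat m]$. Hence
$$\mathbb E\big|N-\mathbb E[N\mid\widehat m]\big|\le\sqrt{T\,\mathbb EN}\le CAc\sqrt{1+H_c},$$
and the second bound follows from (9). $\square$

**Remark 1.** The statistic $Z/c$ estimates $\Delta^2$ from $T$ observations in every population, that is, from $kT$ observations. The test inherits its power guarantee from this statistic. Yet under $\mathscr H_0$ it reads at most $CT(1+H_c)$ observations on average.

## 5 Optimal sample size

### 5.1 An inequality for stopped Brownian motion

Let $\Lambda$ be a symmetric positive definite $d\times d$ matrix of trace $1$, and let $g$ be the density of $\mathcal N(0,\Lambda)$. Let $d\omega$ be surface measure on the unit sphere, which is counting measure if $d=1$. Put
$$G=\int g(\omega)\,d\omega,\qquad\mu(d\omega)=G^{-1}g(\omega)\,d\omega .$$
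The measure $\mu$ will be the least favorable distribution for the direction of a deviation. Integrating $\operatorname{div}(g(x)\Lambda x)=(1-|x|^2)g(x)$ over $\{|x|>1\}$ gives
$$G\int\omega^\top\Lambda\omega\,\mu(d\omega)=\mathbb E(Y^\top\Lambda Y-1)^+,\qquad Y\sim\mathcal N(0,I_d). \tag{10}$$

For $0<p\le1/2$ and $L\ge0$, let
$$\psi_p(L)=L-1-p^{-1}\log\big(1+p(L-1)\big).$$
We have $\psi_p(1)=\psi_p'(1)=0$ and $0\le\psi_p''\le4p$, and $\psi_p(L)\le L-1$ for $L\ge1$. Therefore
$$0\le\psi_p(L)\le\min\{2p(L-1)^2,\ L+1\}. \tag{11}$$
For $r_0>0$, define
$$L_r(t,x)=\int e^{r\omega\cdot x-r^2t/2}\,\mu(d\omega),\qquad F(t,x)=2G\int_0^{r_0}\psi_p\big(L_r(t,x)\big)\frac{dr}{r^3}.$$
The function $F$ adds up the information about drifts of all sizes $r\le r_0$. We compare it with
$$V(t,x)=\frac12\int_0^\infty D(a)\big(Q_a(x)-t\big)^+da\qquad(t>0),$$
where
$$\Lambda_a=\Lambda(I+a\Lambda)^{-1},\qquad Q_a(x)=x^\top\Lambda_ax,\qquad D(a)=e^{a/2}\det(I+a\Lambda)^{-1/2}.$$
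Integrals over confocal ellipsoids of this kind are classical in potential theory and in diffusion problems (see Ham, 1959).

**Lemma 2.** *Let $t_0>0$.*

*(a) If $B$ is a standard Brownian motion in $\mathbb R^d$ for some filtration and $\tau$ is an almost surely finite stopping time, then*
$$\mathbb E\,V(\tau+t_0,B_\tau)\le\mathbb E\int_0^\tau\mathbf 1\{Q_0(B_t)>t_0\}\,dt .$$

*(b) For $0<\eta<1$ there is a constant $C_\eta$, depending only on $\eta$ and $\Lambda$, with the following property. If $e^{r_0^2t_0/2}\le1+\eta/2$ and $0<p\le1/2$, then for all $t\ge0$ and $x\in\mathbb R^d$,*
$$F(t,x)\le(1+\eta)V(t+t_0,x)+C_\eta\,p\,(t+t_0).$$

*Proof.* (a) We have $\partial_aQ_a(x)=-|\Lambda_ax|^2$ and $2D'(a)=D(a)(1-\operatorname{tr}\Lambda_a)$. If $Q_0(x)\le t$, then $V=0$. Otherwise let $a_*>0$ be the unique solution of $Q_a(x)=t$. Its gradient in $x$ is $2\Lambda_{a_*}x/|\Lambda_{a_*}x|^2$, and so
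$$\partial_tV=-\frac12\int_0^{a_*}D\,da,\qquad\nabla V=\int_0^{a_*}D\,\Lambda_ax\,da,\qquad\operatorname{div}\nabla V=\int_0^{a_*}D\operatorname{tr}\Lambda_a\,da+2D(a_*).$$
Extended by zero, $a_*$ is locally Lipschitz on $\{t>0\}$. Thus $V$ has locally Lipschitz first derivatives. Off the surface $Q_0(x)=t$,
$$\partial_tV+\tfrac12\operatorname{div}\nabla V=\Big(D(a_*)-\int_0^{a_*}D'\,da\Big)\mathbf 1\{Q_0(x)>t\}=\mathbf 1\{Q_0(x)>t\}.$$
Brownian motion spends no time on this surface, so Itô's formula applies after mollification. As $V(t_0,0)=0$, the process
$$V(t+t_0,B_t)-\int_0^t\mathbf 1\{Q_0(B_s)>s+t_0\}\,ds$$
is a local martingale starting at zero. Since $V\ge0$, localization and Fatou's lemma give (a).

(b) We begin with two asymptotic estimates. Write $z=|z|\omega$ and
$$M(z)=2(2\pi)^{d/2}g(\omega)\,|z|^{-d-2}e^{|z|^2/2}.$$
In $V(1,z)$, substitute $a=|z|^2-b$ and use $\Lambda_a=a^{-1}I-a^{-2}\Lambda^{-1}+O(a^{-3})$. As $|z|\to\infty$, uniformly in $\omega$ and in bounded $b$,
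$$|z|^2\big(Q_a(z)-1\big)=b-\omega^\top\Lambda^{-1}\omega+o(1),\qquad D(a)\sim e^{|z|^2/2}e^{-b/2}|z|^{-d}(\det\Lambda)^{-1/2}.$$
The integrand is nonnegative, and $\frac12\int_0^\infty e^{-b/2}(b-b_0)^+db=2e^{-b_0/2}$ for $b_0\ge0$. It follows that
$$V(1,z)\ge(1-o(1))M(z). \tag{12}$$
Next, put
$$\mathcal I(z)=\int_{|\theta|>1}e^{\theta\cdot z-|\theta|^2/2}\,2g(\theta/|\theta|)\,|\theta|^{-d-2}d\theta .$$
The exponential equals $e^{|z|^2/2}e^{-|\theta-z|^2/2}$, and the remaining factor is bounded. The region $|\theta-z|>|z|^{1/2}$ therefore contributes $o(M(z))$. On its complement, that factor is equivalent to its value at $z$. Hence, uniformly in $\omega$,
$$\mathcal I(z)\sim M(z). \tag{13}$$

Now put $s=t+t_0$, $z=x/\sqrt s$ and $u=r\sqrt s$. Then $V(s,x)=sV(1,z)$ and
$$\frac{F(t,x)}s=2G\int_0^{r_0\sqrt s}\psi_p(L)\frac{du}{u^3},\qquad L=e^{-u^2t/(2s)}\int\cosh(u\,\omega\cdot z)\,\mu(d\omega),$$
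where we used the symmetry of $\mu$.

For $u\le1$, we have $|L-1|\le u^2e^{|z|}$. By (11), this range contributes at most $2Gpe^{2|z|}$. For $u>1$, use $\psi_p(L)\le L+1$ and
$$e^{-u^2t/(2s)}=e^{r^2t_0/2}e^{-u^2/2}\le(1+\eta/2)e^{-u^2/2}.$$
In polar coordinates, this range contributes at most $G+(1+\eta/2)\mathcal I(z)$.

By (12) and (13), there is $R=R(\eta,\Lambda)$ such that $F(t,x)/s\le(1+\eta)V(1,z)$ for $|z|\ge R$. For $|z|<R$, we have $L\le2e^{R^2/2}$ throughout the range of integration. The first bound in (11) then shows that the range $u>1$ also contributes at most a constant times $p$. $\square$

### 5.2 Lower bound

**Theorem 2.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$. For every fixed $\mathbb P$,*
$$\liminf\ \frac{\varepsilon^2}H\,\inf_{\mathscr T}\mathbb E_{\mathbb P}N\ \ge\ J(\alpha,\beta)\,\kappa(\mathbb P).$$

*Proof.* We may suppose $\kappa(\mathbb P)>0$. Let $m$ be the mean element of $\mathbb P$.

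*Step 1: a submodel generated by Brownian motion.* We use a Skorokhod embedding. Partition $\mathcal X$ into cells $E_1,\dots,E_{d_0+1}$ of positive probability. For $i\le d_0$, put $s_i=\sum_{l\ge i}\mathbb P(E_l)$ and choose $a_i,b_i>0$ such that
$$\frac{a_i}{a_i+b_i}=\frac{\mathbb P(E_i)}{s_i},\qquad a_ib_i=\frac1{s_i}.$$
Let $W$ be a Brownian motion in $\mathbb R^{d_0}$ with drift $\theta$. To generate an observation, run its first coordinate, from the time at which it was last left, until it has moved by $b_1$ or by $-a_1$. In the first case select $E_1$. Otherwise proceed in the same way with the second coordinate, and so on. If all coordinates move down, select $E_{d_0+1}$. Finally, use independent randomness to draw $X$ from $\mathbb P$ conditioned on the selected cell.

By the strong Markov property, successive observations are independent with a common distribution $\mathbb P^\theta$, and $\mathbb P^0=\mathbb P$. Let $e(X)$ be the vector of displacements, with zeros for the coordinates not run. It depends only on the cell. Under zero drift, $\mathbb Ee=0$ and $\mathbb Eee^\top=I$. Moreover, the time used in each coordinate for one observation has mean $s_ia_ib_i=1$ and a finite exponential moment.

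The probability that coordinate $i$ moves up is
$$\frac{e^{2\theta_ia_i}-1}{e^{2\theta_ia_i}-e^{-2\theta_ib_i}}=\frac{a_i}{a_i+b_i}\big(1+b_i\theta_i+O(\theta_i^2)\big).$$
Consequently $d\mathbb P^\theta/d\mathbb P=1+\theta\cdot e+O(|\theta|^2)$. Put $\phi_i=\mathbb E[e_i(X)\Phi(X)]$ and $\Gamma=(\langle\phi_i,\phi_l\rangle)_{i,l}$. The mean element $m^\theta$ of $\mathbb P^\theta$ satisfies
$$\|m^\theta-m\|^2=\theta^\top\Gamma\theta+O(|\theta|^3). \tag{14}$$

The functions $1,e_1,\dots,e_{d_0}$ form an orthonormal basis of the functions of the cell. Hence $\widetilde\Phi:=\mathbb E[\Phi\mid\text{cell}]=m+\sum_ie_i\phi_i$. By separability, the partition can be chosen to make $\mathbb E\|\Phi-\widetilde\Phi\|^2$ arbitrarily small. A centered Gaussian pair with the covariance of $(\Phi,\widetilde\Phi)$ is then equally close in $L^2$. It follows that
$$\kappa_\Gamma=\mathbb E(Y^\top\Gamma Y-\operatorname{tr}\Gamma)^+,\qquad Y\sim\mathcal N(0,I_{d_0}),$$
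can be made arbitrarily close to $\kappa(\mathbb P)$. It thus suffices to prove the bound with $\kappa_\Gamma$ for a fixed partition with $\Gamma\ne0$.

From now on, drifts lie in the range of $\Gamma$, which we identify with $\mathbb R^d$. Let $B$ be the projection of $W$ on this space, and take $\Lambda=\Gamma/\operatorname{tr}\Gamma$ in Section 5.1. By (10),
$$Gv=\kappa_\Gamma,\qquad\text{where } v=\int\omega^\top\Gamma\omega\,\mu(d\omega). \tag{15}$$

*Step 2: the information obtained from one population.* Take any test in $\mathscr T$, and generate the populations from independent Brownian motions $W^{(j)}$. Unless stated otherwise, expectations refer to zero drifts. Let $N_j$ be the number of observations that the test takes from population $j$. Let $\zeta_j(n)$ be the largest time used in any coordinate of $W^{(j)}$ to produce $n$ observations, and put $\tau_j=\zeta_j(N_j)$.

Consider the filtration of $W^{(j)}$, enlarged at time zero by the other Brownian motions and all auxiliary randomness. Then $\tau_j$ is a stopping time, almost surely finite under all drifts. The decision of the test and all pairs $(\tau_\ell,B^{(\ell)}_{\tau_\ell})$ are measurable at time $\tau_j$. We can therefore apply Wald's likelihood ratio identity (Siegmund, 1985) to one population at a time. Under drifts $\theta_1,\dots,\theta_k$, the joint law of the decision and these pairs has density
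$$\prod_j\exp\big(\theta_j\cdot B^{(j)}_{\tau_j}-|\theta_j|^2\tau_j/2\big) \tag{16}$$
with respect to their law under zero drifts.

Fix $\eta>0$ with $\alpha+\beta+\eta<1$ and $J(\alpha,\beta+\eta)>\eta$. Let $\zeta_j^*$ be the supremum of those $\zeta_j(n)$ that exceed $(1+\eta)n$, with $\sup\emptyset=0$. The probability that $\zeta_j(n)>(1+\eta)n$ decreases exponentially in $n$, and $\mathbb E\zeta_j(n)^2=O(n^2)$. Hence $\mathbb E\zeta_j^*<\infty$. By construction,
$$\tau_j\le\max\big\{(1+\eta)N_j,\ \zeta_j^*\mathbf 1\{N_j\ge1\}\big\}.$$
By dominated convergence, we can choose $t_0$ such that
$$\mathbb E\int_0^{\zeta_j^*}\mathbf 1\{Q_0(B_t^{(j)})>t_0\}\,dt\le\eta .$$
Whether population $j$ is ever sampled does not depend on $W^{(j)}$. Lemma 2(a) therefore gives
$$\mathbb E\,V(\tau_j+t_0,B^{(j)}_{\tau_j})\le(1+\eta)\mathbb EN_j+\eta\Pr(N_j\ge1)\le(1+2\eta)\mathbb EN_j .$$
In the same way,
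$$\mathbb E\big[(\tau_j+t_0)\mathbf 1\{N_j\ge1\}\big]\le(2+\mathbb E\zeta_j^*+t_0)\,\mathbb EN_j.$$
Choose $r_0\le1$ as in Lemma 2(b), and then choose $p$ small enough. Since $F(0,0)=0$, we obtain
$$\mathbb E\,F(\tau_j,B^{(j)}_{\tau_j})\le(1+\eta)(1+3\eta)\,\mathbb EN_j. \tag{17}$$
This remains true if $r_0$ is decreased. None of these choices depends on $j$, on the test, or on $(k,w,\rho,\varepsilon)$.

*Step 3: a prior at each scale.* Let $0<\delta\le\eta p$, and define
$$S_r=\{j:w_jr^2\le\delta\varepsilon^2\},\qquad w(S_r)=\sum_{j\in S_r}w_j,\qquad q_r=\frac{(1+\eta)\varepsilon^2}{v\,r^2\,w(S_r)}.$$
Let $\mathscr R$ be the set of $r\in(0,r_0]$ with $w(S_r)>0$ and $q_r\le\delta$. For $r\in\mathscr R$, make each $j\in S_r$ active independently with probability $q_r$. An active population has drift $r\omega_j$, with independent $\omega_j\sim\mu$. All other drifts are zero.

Under this prior, $Z=\sum_jw_j\|m_j-m\|^2$ is a sum of independent nonnegative terms. By (14), each term is $O(\delta\varepsilon^2)$ and the mean of $Z$ is $(1+\eta)(1+O(r_0))\varepsilon^2$. Its variance is thus $O(\delta\varepsilon^4)$. The implied constants depend only on the submodel. The total weight $w_{\rm act}$ of the active populations has mean at most $\delta$.

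The point $\sum_jw_jm_j$ minimizes $x\mapsto\sum_jw_j\|m_j-x\|^2$. With the Cauchy–Schwarz inequality, this gives
$$\Delta^2\ge Z-\Big\|\sum_jw_j(m_j-m)\Big\|^2\ge(1-w_{\rm act})Z .$$
By the inequalities of Chebyshev and Markov, we can fix $r_0$ and $\delta$ so small that $\Delta\ge\varepsilon$ with prior probability at least $1-\eta$, for every $r\in\mathscr R$.

For such $r$, put
$$L_{j,r}=L_r(\tau_j,B^{(j)}_{\tau_j}),\qquad\mathcal L_q=\prod_{j\in S_r}\big(1+q(L_{j,r}-1)\big),$$
and let $\mathcal E$ be the event of acceptance. By (16), $\mathbb EL_{j,r}=\mathbb E\mathcal L_p=1$ and $\mathbb E[\mathcal L_{q_r}\mathbf 1_{\mathcal E}]\le\beta+\eta$. Since $\Pr(\mathcal E)\ge1-\alpha>\beta+\eta$, Jensen's inequality conditional on $\mathcal E$ gives
$$\mathbb E[-\mathbf 1_{\mathcal E}\log\mathcal L_{q_r}]\ge\Pr(\mathcal E)\log\frac{\Pr(\mathcal E)}{\beta+\eta}\ge J(\alpha,\beta+\eta).$$
Concavity of the logarithm gives $\log\mathcal L_{q_r}\ge(q_r/p)\log\mathcal L_p$. Furthermore,
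$$-\mathbf 1_{\mathcal E}\log\mathcal L_p\le-\log\mathcal L_p+\mathcal L_p,\qquad\mathbb E[-\log\mathcal L_p]=p\sum_{j\in S_r}\mathbb E\,\psi_p(L_{j,r}).$$
As $q_r/p\le\eta$, we conclude that
$$J(\alpha,\beta+\eta)-\eta\le q_r\sum_{j\in S_r}\mathbb E\,\psi_p(L_{j,r})\qquad(r\in\mathscr R). \tag{18}$$

*Step 4: integration over the scales.* Multiply (18) by $2w(S_r)/r$ and integrate over $\mathscr R$. Using $\psi_p\ge0$, then (15) and (17), we get
$$\begin{aligned}\big(J(\alpha,\beta+\eta)-\eta\big)\int_{\mathscr R}w(S_r)\frac{2\,dr}r&\le\frac{(1+\eta)\varepsilon^2}{Gv}\sum_j\mathbb E\,F(\tau_j,B^{(j)}_{\tau_j})\\&\le(1+\eta)^2(1+3\eta)\frac{\varepsilon^2\,\mathbb E_{\mathbb P}N}{\kappa_\Gamma}.\end{aligned}$$
Eventually $\varepsilon\le r_0$, and then
$$\int_\varepsilon^{r_0}w(S_r)\frac{2\,dr}r=\sum_jw_j\Big(\log\min\Big\{\frac\delta{w_j},\frac{r_0^2}{\varepsilon^2}\Big\}\Big)^+\ge H+\log\min(\delta,r_0^2).$$
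For $r\in[\varepsilon,r_0]\setminus\mathscr R$ we have $w(S_r)\le2\varepsilon^2/(v\delta r^2)$. These values of $r$ contribute at most $2/(v\delta)$, so the integral over $\mathscr R$ is at least $H-O(1)$.

Divide by $H$ and use $(\mathscr A_2)$. Letting $\eta\to0$, and then $\kappa_\Gamma\to\kappa(\mathbb P)$, completes the proof. $\square$

### 5.3 Asymptotic value of the optimal sample size

**Theorem 3.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$. Then, for every fixed $\mathbb P$,*
$$\frac{\varepsilon^2}H\,\inf_{\mathscr T}\mathbb E_{\mathbb P}N\longrightarrow(1-\alpha)\log\frac{1-\alpha}\beta\;\kappa(\mathbb P).$$
*Moreover, with the supremum taken over all $k$-tuples of distributions,*
$$\frac{\varepsilon^2}H\,\inf_{\mathscr T}\ \sup_{\mathbb P_1,\dots,\mathbb P_k}\mathbb EN\longrightarrow(1-\alpha)\log\frac{1-\alpha}\beta\;\bar\kappa .$$
*A single sequence of tests in $\mathscr T$, not depending on $\mathbb P$, attains all these limits.*

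*Proof.* Theorem 2 gives both lower bounds. For the upper bounds, take a small $\eta\in(0,\alpha)$ and define $\nu>0$ by
$$(1-\alpha+\eta)(e^{-\nu}+\eta)=\beta .$$
Put $c=\nu/\varepsilon^2$, which is eventually at least $1$. Then $|H_c-H|\le|\log\nu|$. Choose $A$ so large that $3/A\le\eta/2$ and the remainder in Theorem 1(ii) is at most $\eta$.

With probability $\alpha-\eta$, reject without sampling. Otherwise run the test of Section 4.1, but stop and reject if it asks for more than $c(\bar\kappa+\eta)H_c$ observations.

By Theorem 1(iii) and Markov's inequality, this interruption has null probability at most $CA\sqrt{1+H_c}/(\eta H_c)$. This tends to zero uniformly in $\mathbb P$, so the level is eventually at most $\alpha$. Interruption cannot increase the probability of acceptance, which is therefore at most $\beta$ when $\Delta\ge\varepsilon$. The test thus eventually belongs to $\mathscr T$, and
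$$\mathbb E_{\mathbb P}N\le(1-\alpha+\eta)\,c\big(\kappa(\mathbb P)H_c+CA\big),\qquad\sup_{\mathbb P_1,\dots,\mathbb P_k}\mathbb EN\le(1-\alpha+\eta)\,c(\bar\kappa+\eta)H_c .$$
As $\eta\to0$, we have $\nu\to\log((1-\alpha)/\beta)$. The bounds are uniform in $\mathbb P$, so it suffices to let $\eta$ tend to zero slowly enough along the sequence. $\square$

**Remark 2.** If the covariance operator has a single nonzero eigenvalue $\sigma^2$, then $\kappa(\mathbb P)=\sigma^2\sqrt{2/(\pi e)}$. For example, take $\mathcal X=\{0,1\}$, $K(x,y)=xy$ and equal weights. Then $\Delta^2$ is the variance of the $k$ success probabilities. As $k\to\infty$ and $\varepsilon\to0$, the minimax expected number of trials needed to test the homogeneity of $k$ proportions is equivalent to
$$\frac{J(\alpha,\beta)}{\sqrt{8\pi e}}\cdot\frac{\log\min(k,\varepsilon^{-2})}{\varepsilon^2}.$$

**Remark 3.** The proof of Theorem 2 uses the level constraint only at $\mathbb P$. Knowing the common distribution in advance would therefore not change the first limit in Theorem 3. The separation $\varepsilon$, on the other hand, is an input of the test. Theorem 3 gives only the leading term, and the constants in the remainders of Theorem 1 have not been optimized.

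## 6 Comparison with non-sequential designs

Suppose that $w_j\ge1/(2k)$ for all $j$, as holds for equal weights and for the GMMD, and that $k\varepsilon^2\le1$. At least half of the weights are at most $2/k$, so $\frac14\log(k/2)\le H\le\log k$. When $\bar\kappa>0$, Theorem 3 then gives a minimax sample size of order $\varepsilon^{-2}\log k$. The next result shows that this order requires sample sizes that depend on the data. Its proof is a standard second moment argument (see Ingster and Suslina, 2003).

**Theorem 4.** *Assume $(\mathscr A_1)$, $\bar\kappa>0$, $w_j\ge1/(2k)$ for all $j$, and $k\varepsilon^2\le1$. There are $c_0>0$ and $k_0$, depending only on $K$, $\alpha$ and $\beta$, such that the following holds for $k\ge k_0$ and every test in $\mathscr T$.*

*(i) If the sample sizes $n_1,\dots,n_k$ are deterministic, then $N\ge c_0\,\varepsilon^{-2}\sqrt k$.*

*(ii) If they are drawn at random before any observation is made, then $\mathbb EN\ge c_0\,\varepsilon^{-2}\log^2k$.*

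*Proof.* Choose $\mathbb P$ with $\kappa(\mathbb P)>0$. There is a bounded function $f$ with $\mathbb Ef(X)=0$, $\mathbb Ef(X)^2=1$ and $b=\|\mathbb Ef(X)\Phi(X)\|>0$. Let $S$ contain at least half of the indices, let $k^{-1/2}\le q\le1$, and put $r^2=8\varepsilon^2/(b^2q)$. Then $r\to0$ uniformly as $k\to\infty$.

Give population $j$ the density $1+s_jrf$ with respect to $\mathbb P$. For $j\in S$, the $s_j$ are independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Outside $S$ they are zero. By Chebyshev's inequality, with probability tending uniformly to one,
$$\Delta^2\ge\frac{b^2r^2}2\Big[\frac1k\sum_js_j^2-\Big(\frac1k\sum_js_j\Big)^2\Big]\ge\varepsilon^2 .$$
For large $k$, the total variation distance between this mixture and the null is therefore at least $a=(1-\alpha-\beta)/2$.

Given $n_j$, the $\chi^2$ divergence of the $j$th sample from its null law, for $j\in S$, equals
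$$q^2\Big[\frac{(1+r^2)^{n_j}+(1-r^2)^{n_j}}2-1\Big].$$
Its Kullback–Leibler divergence is consequently at most
$$\log\big(1+q^2(\cosh(n_jr^2)-1)\big). \tag{19}$$

(i) Take $q=1$ and $S=\{j:n_j\le2N/k\}$. The sum of (19) over $S$ is at most $2N^2r^4/k$, and Pinsker's inequality gives the result.

(ii) We may assume $\varepsilon^2\mathbb EN\le\log^2k$. Take $S=\{1,\dots,k\}$ and $k^{-1/2}\le q\le k^{-1/4}$. Put
$$t(q)=\frac{\log(1/q)}{2r^2}=\frac{b^2q\log(1/q)}{16\varepsilon^2},\qquad M(t)=\#\{j:n_j>t\}.$$
Condition on the sample sizes. Setting $s_j=0$ whenever $n_j>t(q)$ changes the mixture by at most $qM(t(q))$ in total variation. For the other populations, $\cosh(n_jr^2)-1\le n_jr^2q^{-1/2}$, so the sum of (19) is at most $8\sqrt q\,\varepsilon^2N/b^2$. The inequalities of Pinsker and Jensen give
$$a\le q\,\mathbb EM(t(q))+\big(4\sqrt q\,\varepsilon^2\,\mathbb EN/b^2\big)^{1/2}.$$
The last term tends to zero uniformly, so $\mathbb EM(t(q))\ge a/(2q)$ for large $k$. Hence
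$$\mathbb EN=\int_0^\infty\mathbb EM(t)\,dt\ge\frac{ab^2}{32\varepsilon^2}\int_{k^{-1/2}}^{k^{-1/4}}\frac{\log(1/q)-1}q\,dq\ge c_0\,\frac{\log^2k}{\varepsilon^2}.\qquad\square$$
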